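# The Limits of Sparsity-Preserving Relaxations for Quadratic Unconstrained Binary Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely relaxations for Quadratic Unconstrained Binary Optimization can approach the dense semidefinite bound with triangle inequalities when curvature information is used only on the sparsity pattern of the problem. We admit the gradient inequalities of all convex quadratic functions with that pattern. For every $\varepsilon>0$, we give a constant $c>0$ and graphs with $n$ vertices and $O(n)$ edges that have the following property. For each linear extended formulation of size at most $2^{n^c}$ that does not depend on the costs, there is a Maximum Cut instance with signed weights on which the dense root bound closes at least a fraction $1-\varepsilon$ of the McCormick gap. The formulation, all these gradient inequalities, and any tree with at most $2^{n^c}$ leaves that branches on variables or pairs together close at most a fraction $\varepsilon$. If bounds are measured from the mean objective value, the worst-case ratio approaches $3/2$, which is best possible. For the odd-cycle relaxation without branching, we further prove that the sparse and dense bounds agree for all quadratic and linear costs if and only if every block of the support graph is complete or series-parallel.

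## 1 Introduction

In Quadratic Unconstrained Binary Optimization (QUBO), one minimizes $\gamma(x)=x^{\mathsf T}Ax+b^{\mathsf T}x$ over $x\in\{0,1\}^n$, with $A$ symmetric. Two kinds of lower bounds are prominent in exact methods. Solvers for sparse instances use linear programming (LP) with odd-cycle inequalities, which needs product variables only where $A_{ij}\ne0$ [5]. Solvers for dense instances use semidefinite programming (SDP) with triangle inequalities on all products [16].

Mallach [14] recently proposed to combine these advantages by adding gradient inequalities of a convex underestimator to the sparse LP. His bound never exceeds the dense one, and he leaves open how well the dense bound can be approached in this way. There is reason for optimism. The odd-cycle inequalities describe exactly the projection of the triangle inequalities onto the sparse variables [2], and sparse cuts describe exactly the projection of the semidefinite constraint [10]. Each ingredient on its own thus survives sparsification without loss.

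In this paper, we show that their combination does not survive, and that neither stronger linear relaxations nor branching can repair the loss with moderate effort. We grant the sparse method three resources:

- the gradient inequalities of *all* convex quadratic functions with the given pattern;
- *any* linear extended formulation of size $2^{n^c}$, which may depend on the graph but not on the costs;
- *any* tree with $2^{n^c}$ leaves that branches on variables or on the equality of two adjacent variables, and which may depend on the costs.

Here $c>0$ is a small constant depending on an accuracy $\varepsilon$. On explicit graphs with linearly many edges, we find costs for which these resources together close at most a fraction $\varepsilon$ of the gap of the McCormick relaxation. The dense SDP closes at least a fraction $1-\varepsilon$ at the root. For other costs, the two bounds differ by a factor $3/2-\varepsilon$ when measured from the mean of $\gamma$, and no factor above $3/2$ is possible (Theorem 2).

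Both statements follow from a transfer theorem (Theorem 1). It turns any bipartite instance into a sparse one with almost the same optimum and almost the same SDP bounds, with and without triangle inequalities, on which the LP and the branching contribute almost nothing.

We then consider the odd-cycle relaxation used in [14] and determine all support graphs on which nothing is lost (Theorem 3). For QUBO, these are the graphs whose blocks are complete or series-parallel, that is, the graphs whose blocks are either fully dense or already solved by the LP alone. In particular, chordality does not suffice, although it governs semidefinite completion [9]. Even on complete bipartite graphs with one side of constant size, quadratically many additional product variables are needed to bring the ratio below $1.06$, if they are chosen independently of the costs (Proposition 2).

Section 2 fixes the setting and reviews related work. Section 3 contains the lower bounds for general linear relaxations, and Section 4 treats the odd-cycle relaxation. We conclude in Section 5.

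## 2 Setting, Preliminaries, and Related Work

Let $G$ be a graph on $[n]=\{1,\dots,n\}$ that contains every pair $ij$ with $A_{ij}\neq0$. Let $\nabla G$ arise from $G$ by adding an *apex* $0$ adjacent to all vertices. With product variables $X_{ij}$ and $X_{ii}=x_i$, the customary substitution [8]

$$y_{0i}=1-2x_i,\qquad y_{ij}=1-2x_i-2x_j+4X_{ij}$$

turns the linearized objective into $\bar\gamma-w^{\mathsf T}y$. Here $\bar\gamma$ is the mean of $\gamma$ over $\{0,1\}^n$, and every $w\in\mathbb R^{E(\nabla G)}$ can occur. Maximum Cut instances with signed weights correspond to the vectors $w$ that vanish at the apex. We write

$$h(K,w):=\max\{w^{\mathsf T}y: y\in K\},$$

so that a relaxation $K$ gives the lower bound $\bar\gamma-h(K,w)$. Smaller values of $h$ are better.

### 2.1 Linear and Semidefinite Programming Relaxations

For a finite set $V$, we consider four sets of symmetric $V\times V$ matrices with unit diagonal. The set $\mathcal C$ is the convex hull of the matrices $ss^{\mathsf T}$ with $s\in\{\pm1\}^V$. The set $\mathcal E$ consists of the positive semidefinite matrices. The set $\mathcal M$ is defined by the triangle inequalities

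$$|Y_{iu}+Y_{iv}|\le 1+Y_{uv},\qquad |Y_{iu}-Y_{iv}|\le 1-Y_{uv}\qquad (i,u,v\in V). \tag{1}$$

Equivalently, $s_1s_2Y_{iu}+s_1s_3Y_{iv}+s_2s_3Y_{uv}\ge-1$ for all signs $s_1,s_2,s_3$. Finally, $\mathcal T:=\mathcal E\cap\mathcal M$.

For a graph $H=(V,E)$, we denote the projections of $\mathcal C,\mathcal E,\mathcal M,\mathcal T$ onto $\mathbb R^E$ by $\mathrm{CUT}(H)$, $\mathrm{ELL}(H)$, $\mathrm{MET}(H)$, $\mathrm{TRI}(H)$. Thus

$$\mathrm{CUT}(H)\subseteq \mathrm{TRI}(H)\subseteq \mathrm{ELL}(H)\cap\mathrm{MET}(H).$$

For $H=\nabla G$, the sets $\mathrm{MET}(H)$, $\mathrm{ELL}(H)$ and $\mathrm{TRI}(H)$ give the bounds called $g^*_{\rm Lin+Tr}$, $g^*_{\rm SDP+Eq}$ and $g^*_{\rm SDP+Lin+Tr}$ in [14]. The polytope $\mathrm{MET}(H)$ is described by $-1\le y\le1$ and the odd-cycle inequalities of the chordless cycles of $H$. It equals $\mathrm{CUT}(H)$ if $H$ has no $K_5$ minor [2, 3].

All four sets are invariant under two operations.

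- A *switching* multiplies each entry $y_{uv}$ by $s_us_v$ for some $s\in\{\pm1\}^V$.
- Let $\varphi$ map a subset $V_0\subseteq V$ to a set $V'$. The *pullback* of a matrix $Y$ on $V'$ has the entries $Y_{\varphi(u)\varphi(v)}$ on $V_0\times V_0$, ones on the diagonal, and zeros elsewhere. To see that it preserves $\mathcal C$, give the vertices outside $V_0$ independent uniform signs. The other cases are immediate.

For $U\subseteq V$, we write $y^U$ for the vector obtained from $y$ by setting all entries on edges meeting $U$ to zero. This is a special pullback.

### 2.2 Gradient Inequalities and Sparse Cuts

Let $f$ be a convex quadratic function with Hessian $2Q$, where $Q_{ij}=0$ for all non-edges $ij$ of $G$, and let $g(x,X)$ be its linearization. The gradient inequalities of $f$ are

$$g(x,X)\ge f(z)+\nabla f(z)^{\mathsf T}(x-z)\qquad\text{for all } z\in[0,1]^n. \tag{2}$$

In [14], one such function is used, obtained for instance by Quadratic Convex Reformulation (QCR) [4]. Using all of them gives the following closure. The statement is a reformulation of the duality employed by Günlük et al. [10].

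**Proposition 1.** *A point $(x,X)$ with $x\in[0,1]^n$ and $X_{ii}=x_i$ satisfies (2) for all such $f$ if and only if $y\in\mathrm{ELL}(\nabla G)$.*

*Proof.* The right-hand side of (2) is largest for $z=x$, so (2) is equivalent to $\langle Q,X-xx^{\mathsf T}\rangle\ge0$. This holds for all $Q\succeq0$ with the pattern of $G$ if and only if the partial matrix $X-xx^{\mathsf T}$ has a positive semidefinite completion [10, Lemma 1]. Taking the Schur complement and applying the substitution above gives the claim. □

Mallach [14, Theorem 3] shows that, for Maximum Cut, one diagonal convexification yields just the better of the LP bound and the convex quadratic bound. This does not extend to the closure. For the disjoint union of $K_3$ and $K_5$ with all $w_e=-1$, the values of $h$ for $\mathrm{MET}$, $\mathrm{ELL}$ and their intersection are $13/3$, $4$ and $7/2$.

The equivalence of sparse cuts and the SDP in [10] assumes that all further constraints are supported on the pattern, which the triangle inequalities are not. Helmberg [11] combined the SDP with odd-cycle inequalities and observed in experiments that enlarging their support can improve the bound considerably. Graph characterizations are known for other comparisons, such as the description of $\mathrm{ELL}(H)$ by clique or cycle conditions [9, 13], and the question of when semidefiniteness strengthens the McCormick relaxation of continuous bilinear terms [17]. We are not aware of a previous characterization of the equality $\mathrm{TRI}(H)=\mathrm{ELL}(H)\cap\mathrm{MET}(H)$.

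### 2.3 Extended Formulations and Branching

A *linear relaxation of size $r$* for $H$ is a polytope $P\supseteq\mathrm{CUT}(H)$ that is a linear image of a polyhedron defined by at most $r$ inequalities and any number of equations. Sizes add under intersection and do not grow under affine preimages. The polytope $\mathrm{MET}(H)$ has size $O(|V|^3)$, and level $\ell$ of the Sherali–Adams hierarchy has size $|V|^{O(\ell)}$.

A *branching tree* $B$ is a binary tree whose inner nodes split into $y_e=1$ and $y_e=-1$ for some edge $e$ of $H$. For $H=\nabla G$, this covers branching on $x_i$ and on whether $x_i=x_j$ for $ij\in E(G)$. We define $h_B(P,w)$ as the maximum of $w^{\mathsf T}y$ over all $y\in P\cap\mathrm{ELL}(H)$ that satisfy the equations of some leaf. This is the bound certified by $B$ if every node uses $P$ and all sparse gradient inequalities.

We rely on the following result of Kothari, Meka and Raghavendra [12, Corollary 1.3], which builds on [6]. Linear relaxations of Maximum Cut on $N$ vertices of size below $2^{N^{c(\eta)}}$ have integrality gap at least $2-\eta$. For total edge weight one, the maximum cut is at least $1/2$, and the value of a relaxation contained in $\mathrm{MET}(K_N)$ is at most $1$. The result therefore takes the following form.

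**Theorem A** ([12])**.** *For every $\eta\in(0,1)$ there is $c_0>0$ such that the following holds for all large $N$. If $P_0\subseteq\mathrm{MET}(K_N)$ is a linear relaxation of size at most $2^{N^{c_0}}$, then there are $Y\in P_0$ and a probability distribution $\mu$ on the edges of $K_N$ with*

$$\mathbb E_\mu\,Y_{uv}\le-1+\eta\qquad\text{and}\qquad \mathbb E_\mu\, s_us_v\ge-\eta\quad\text{for all }s\in\{\pm1\}^N .$$

These instances are almost solved by the basic SDP, so Theorem A says nothing directly about $P\cap\mathrm{ELL}(H)$. Lower bounds for general semidefinite formulations cannot help either, because our target $\mathrm{TRI}(H)$ has a polynomial-size semidefinite formulation itself.

## 3 Lower Bounds for Sparsity-Preserving Branch-and-Cut

We first determine how much the triangle inequalities can add to the SDP. We then develop two tools for arbitrary linear relaxations and combine them in the transfer theorem. Throughout, a matrix $W\in\mathbb R^{k\times k}$ is read as a cost vector on $K_{k,k}$.

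### 3.1 A Baseline: The Effect of the Triangle Inequalities

The matrix in the next lemma is a discretization of the Gaussian example behind the constant $\pi/2$ in Grothendieck's inequality, see [1].

**Lemma 1.** *For all $H$ and $w$, we have $h(\mathrm{ELL}(H),w)\le\frac32\,h(\mathrm{TRI}(H),w)$. For every $\varepsilon>0$, there are unit vectors $u_1,\dots,u_k$ and $W\in\mathbb R^{k\times k}$ with*

$$\sum_{a,b}W_{ab}\langle u_a,u_b\rangle\ge1-\varepsilon\qquad\text{and}\qquad h(\mathrm{TRI}(K_{k,k}),W)\le\tfrac23 .$$

*Proof.* For three unit vectors, the sum of the pairwise inner products is at least $-3/2$. Hence $Z\in\mathcal E$ implies $\frac23Z+\frac13I\in\mathcal T$, which proves the first claim.

Let $g$ be a standard Gaussian vector in $\mathbb R^\Delta$. Since $(\mathbb E\|g\|)^2/\Delta\to1$, we can choose $\Delta$ and a fine net $u_1,\dots,u_k$ of the sphere such that

$$\big(\mathbb E\max_a|\langle g,u_a\rangle|\big)^2\ge(1-\varepsilon)\Delta .$$

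Let $a(g)$ be the first maximizing index and $s(g)$ the sign of $\langle g,u_{a(g)}\rangle$. Put $m_a=\mathbb E[s(g)\,g\,\mathbf 1_{a(g)=a}]$ and $W_{ab}=\langle m_a,m_b\rangle$. For a family $v=(v_1,\dots,v_k)$ of unit vectors, define

$$F(g)=s(g)\,v_{a(g)},\qquad C(v)=\mathbb E[gF(g)^{\mathsf T}]=\sum_a m_av_a^{\mathsf T}.$$

For two such families,

$$\sum_{a,b}W_{ab}\langle v_a,v'_b\rangle=\langle C(v),C(v')\rangle. \tag{3}$$

For $v=v'=u$, this is at least $(\operatorname{tr}C(u))^2/\Delta\ge1-\varepsilon$.

Now let the Gram matrix of $v$ satisfy (1). Take jointly Gaussian standard vectors $g_1,g_2,g_3$ with pairwise correlation $-1/2$. Then $\sum_{i<j}\langle F(g_i),F(g_j)\rangle\ge-1$ almost surely. The function $F$ is odd, so its Hermite expansion $F=\sum_rF_r$ contains only odd degrees, and $\|F_1\|=\|C(v)\|$. By [15, Chapter 11],

$$-\tfrac13\le\mathbb E\langle F(g_1),F(g_2)\rangle=\sum_{r\text{ odd}}(-\tfrac12)^r\|F_r\|^2\le-\tfrac12\|C(v)\|^2 .$$

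Thus $\|C(v)\|^2\le2/3$. The same holds for $v'$, and the Cauchy–Schwarz inequality in (3) completes the proof. □

### 3.2 Two Random Walks that Mislead a Linear Relaxation

We next extract from Theorem A two Markov kernels that are almost equal as operators, although the linear relaxation assigns opposite correlations to them. The truncation step follows Charikar and Wirth [7].

**Lemma 2.** *For every $\alpha>0$ there is $c_0\in(0,1]$ such that the following holds for all large $N$. If $P_0\subseteq\mathrm{MET}(K_N)$ is a linear relaxation of size at most $2^{N^{c_0}}$, then there are $Y\in P_0$, a distribution $\pi$ on $[N]$, and Markov kernels $T_{+1},T_{-1}$ on its support with stationary distribution $\pi$, such that*

$$\|T_{+1}-T_{-1}\|_{L^2(\pi)}\le\alpha\qquad\text{and}\qquad \mathbb E\,|Y_{uv}-\sigma|\le\alpha$$

*for both $\sigma\in\{\pm1\}$, where $u\sim\pi$, $v\sim T_\sigma(u,\cdot)$, and $Y_{uu}=1$.*

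*Proof.* Fix an integer $\ell\ge1/\alpha$, and then $\eta$ with $(2\ell+1)(\eta+10\eta^{1/3})\le\alpha$. Take $Y$ and $\mu$ from Theorem A. We regard $\mu$ as a symmetric matrix with zero diagonal whose entries sum to one.

Let $Z\in\mathcal E$, let $g$ be centered Gaussian with covariance $Z$, and let $\tilde g$ arise by clipping each coordinate to $[-R,R]$. By multilinearity, $\mathbb E_\mu\,\tilde g_u\tilde g_v\ge-\eta R^2$ for every outcome. Since $|g_u-\tilde g_u|\le g_u^2/R$, we have

$$|Z_{uv}-\mathbb E\,\tilde g_u\tilde g_v|\le2\sqrt3/R .$$

Choosing $R=\eta^{-1/3}$ gives $\kappa:=-\min_{Z\in\mathcal E}\langle\mu,Z\rangle\le5\eta^{1/3}$.

By SDP duality, there is a vector $\zeta$ with $\mu+\mathrm{Diag}(\zeta)\succeq0$ and $\sum_u\zeta_u=\kappa$. Necessarily $\zeta\ge0$. Hence $\mu'=(\mu+\mathrm{Diag}(\zeta))/(1+\kappa)$ is a symmetric probability distribution on pairs. Let $\pi$ be its marginal, and let $S=\mathrm{Diag}(\pi)^{-1}\mu'$ on the support of $\pi$. This kernel is self-adjoint on $L^2(\pi)$ with spectrum in $[0,1]$. For $T_{+1}=S^{2\ell}$ and $T_{-1}=S^{2\ell+1}$, we obtain

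$$\|T_{+1}-T_{-1}\|\le\max_{0\le\lambda\le1}\lambda^{2\ell}(1-\lambda)\le\frac1{2\ell+1}\le\alpha .$$

Along a stationary walk $u_0,u_1,\dots$ of $S$, each step satisfies $\mathbb E(1+Y_{u_{i-1}u_i})\le\eta+2\kappa$. Induction with (1) gives

$$0\le1-(-1)^jY_{u_0u_j}\le\sum_{i=1}^j(1+Y_{u_{i-1}u_i}).$$

Taking expectations for $j=2\ell$ and $j=2\ell+1$ proves the second claim. □

### 3.3 Deleting Vertices within a Linear Relaxation

The graph is fixed before the relaxation is chosen, so our costs will use only a part of it. The gradient inequalities may still involve the unused edges, and we want to set those entries to zero. An arbitrary relaxation need not permit this, and imposing it for every vertex subset would take exponential size. Polynomially many random switchings achieve almost the same effect.

**Lemma 3.** *Let $H=(V,E)$ have $M\ge1$ edges, let $P$ be a linear relaxation of size $r$, and let $\delta\in(0,1)$. There is a linear relaxation $P'$ of size at most $(2M/\delta)^{O(1)}r$ such that, for every $y\in P'$ and every $U\subseteq V$, some switching of $y^U$ lies in $(1+\delta)P$.*

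*Proof.* Let $\rho=1/\lceil4M/\delta\rceil$ and $\mathcal Z=(\rho\mathbb Z\cap[-1,1])^E$. Call $z\in\mathcal Z$ *remote* if all its switchings have $\ell_\infty$-distance more than $3\rho$ from $P$. For each remote $z$, fix a vector $a(z)$ with $\|a(z)\|_1=1$ and $a(z)^{\mathsf T}(z-p)>3\rho$ for all $p\in P$.

We view switchings as diagonal matrices. If $z$ is remote, then so is every $\sigma z$, and

$$\big(\sigma a(\sigma z)\big)^{\mathsf T}(z-y)>3\rho\qquad\text{whenever }\sigma y\in P. \tag{4}$$

Let $\sigma$ come from uniformly random signs $s$. Suppose that $z$ vanishes on all edges at a vertex $v$. Flipping $s_v$ then leaves $\sigma z$ unchanged and negates the coordinates of $\sigma a(\sigma z)$ on these edges. So these coordinates have mean zero.

Draw independent switchings $\sigma_1,\dots,\sigma_J$, and put $\bar a(z)=\frac1J\sum_j\sigma_ja(\sigma_jz)$. By Hoeffding's inequality, each of the coordinates just considered exceeds $\rho/M$ in absolute value with probability at most $2\exp(-J\rho^2/2M^2)$. There are at most $M(2/\rho+1)^M$ pairs of a point $z$ and a coordinate. For some $J=(2M/\delta)^{O(1)}$, we can therefore fix the switchings so that none of these events occurs. Define

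$$P'=\{y\in[-1,1]^E:\sigma_jy\in P\text{ for }j=1,\dots,J\}.$$

This polytope contains $\mathrm{CUT}(H)$ and has the claimed size.

Given $y\in P'$ and $U$, choose $z\in\mathcal Z$ within $\ell_\infty$-distance $\rho$ of $y^U$ that vanishes on the edges meeting $U$. If $z$ were remote, then averaging (4) would give $\bar a(z)^{\mathsf T}(z-y)>3\rho$. But the edges meeting $U$ contribute at most $M\cdot\rho/M$ to this product, and the other edges contribute at most $\rho$. So $z$ is not remote.

Hence some switching of $y^U$ has $\ell_\infty$-distance at most $4\rho\le\delta/M$ from $P$, and thus $\ell_1$-distance at most $\delta$. The $\ell_1$-unit ball lies in $\mathrm{CUT}(H)\subseteq P$, so this switching lies in $P+\delta P=(1+\delta)P$. □

### 3.4 The Transfer Theorem

Let $G_{t,d}$ be the bipartite graph with *base vertices* $(i,p)\in[d]\times[t]$ and *top vertices* $(p_0,p_1,\dots,p_d)\in[t]^{d+1}$. Each top vertex is adjacent to the $d$ base vertices $(i,p_i)$, $i\in[d]$. The graph has $n=dt+t^{d+1}$ vertices and fewer than $dn$ edges. Below, $H$ is $G_{t,d}$ or $\nabla G_{t,d}$.

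We will use the following fact:

$$\text{every }z\text{ supported on }E(G_{t,d})\text{ with }\|z\|_\infty\le1/d\text{ lies in }\mathrm{CUT}(H). \tag{5}$$

Indeed, give the base vertices and the apex independent uniform signs. Let each top vertex select its edge $e$ with probability $|z_e|$ and copy the sign at the other end, multiplied by the sign of $z_e$. With the remaining probability, let it take a fresh uniform sign. The expected edge products then equal $z$.

**Theorem 1.** *Let $W\in\mathbb R^{k\times k}$ with $\sum_{a,b}|W_{ab}|=1$, and let $\varepsilon\in(0,1)$. There are $d\in\mathbb N$ and $c>0$ such that the following holds for all large $t$ and $H\in\{G_{t,d},\nabla G_{t,d}\}$. For every linear relaxation $P$ for $H$ of size at most $2^{t^c}$, there is a vector $w$ supported on $E(G_{t,d})$ with $\|w\|_1=1$ such that:*

*(a) for each $K\in\{\mathrm{CUT},\mathrm{TRI},\mathrm{ELL}\}$,*
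$$h(K(K_{k,k}),W)\le h(K(H),w)\le h(K(K_{k,k}),W)+\varepsilon;$$

*(b) for every branching tree $B$ with at most $2^{t^c}$ leaves,*
$$h_B(P,w)\ge h(\mathrm{ELL}(K_{k,k}),W)-\varepsilon .$$

*Proof.* Let $\mathcal S=\{\pm1\}^{k\times k}$ and $q=|\mathcal S|$. We set

$$\delta=\varepsilon/4,\qquad m=\lceil\delta^{-2}\rceil,\qquad d=km,\qquad \alpha=\min\{\delta/q,\ \delta^2/d^2\}.$$

Take $c_0$ from Lemma 2, and put

$$c=\frac{c_0}{2(q+1)},\qquad N=\lfloor(t/k)^{1/(q+1)}\rfloor,\qquad \Omega=[N]^{\mathcal S}\times[N].$$

Then $k|\Omega|\le t$ and $t^c=O(N^{c_0/2})$. The elements $\omega\in\Omega$ are called *labels*. A label has a coordinate $\omega_\Sigma$ for each $\Sigma\in\mathcal S$, and one further coordinate.

We identify $[d]$ with $[k]\times[m]$. We embed $\Omega$ into $[t]$ for the positions $p_1,\dots,p_d$, and $[k]\times\Omega$ into $[t]$ for the position $p_0$. A base vertex $(b,l,\omega)$ with $\omega\in\Omega$ is *active*, with *type* $b$ and label $\omega$. A top vertex with $p_0=(a,\omega)$ and $p_1,\dots,p_d\in\Omega$ is active, with type $a$ and label $\omega$. All other vertices, including the apex, are inactive. The *type map* sends active top vertices to the row vertices of $K_{k,k}$ and active base vertices to its column vertices.

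**Step 1: Auxiliary relaxations.** For $D\subseteq V(H)$ and $s\in\{\pm1\}^D$, let $F_{D,s}$ be the following affine map. It sets $y_{uv}=s_us_v$ on the edges inside $D$, sets $y_e=0$ on the edges with exactly one end in $D$, and keeps all other entries. It preserves $\mathrm{CUT}(H)$, as one sees by multiplying $s$ with an independent uniform sign. It also preserves $\mathrm{ELL}(H)$, by using a block-diagonal matrix. Hence

$$P_1=\{y:F_{D,s}(y)\in P\text{ for all }|D|\le2t^c\text{ and all }s\}$$

is a linear relaxation contained in $P$. Let $P_2$ be the relaxation that Lemma 3 provides for $P_1$ and $\delta$.

For $\Sigma\in\mathcal S$ and a unit-diagonal matrix $Y$ on $[N]$, let $L_\Sigma(Y)\in\mathbb R^{E(H)}$ be the pullback of $Y$ along the map that sends an active vertex with label $\omega$ to $\omega_\Sigma$. The map $L_\Sigma$ is affine and sends $\mathrm{CUT}(K_N)$ into $\mathrm{CUT}(H)$. Thus

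$$P_0=\{Y\in\mathrm{MET}(K_N):L_\Sigma(Y)\in P_2\text{ for all }\Sigma\in\mathcal S\}$$

is a linear relaxation for $K_N$. Its size is $2^{O(t^c\log t)}$, which is at most $2^{N^{c_0}}$ for large $t$. Let $Y,\pi,T_{\pm1}$ be as in Lemma 2.

**Step 2: The costs.** Let $\Pi$ be the product of $q$ copies of $\pi$ and the uniform distribution on $[N]$. Let $R$ be the kernel that resamples the last coordinate uniformly, and define

$$T_{ab}=\Big(\bigotimes_{\Sigma\in\mathcal S}T_{\Sigma_{ab}}\Big)\otimes R,\qquad T=\Big(\bigotimes_{\Sigma\in\mathcal S}T_{+1}\Big)\otimes R .$$

These kernels have the stationary distribution $\Pi$. All factors are contractions, so exchanging them one at a time yields

$$\|T_{ab}-T\|_{L^2(\Pi)}\le q\alpha\le\delta. \tag{6}$$

Draw $\omega\sim\Pi$. Given $\omega$, draw $\omega^{abl}\sim T_{ab}(\omega,\cdot)$ independently for all $a,b\in[k]$ and $l\in[m]$. Let $\tau_a$ be the top vertex with $p_0=(a,\omega)$ whose neighbors in $G_{t,d}$ are $\beta_{abl}=(b,l,\omega^{abl})$. We define $w$ by

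$$w^{\mathsf T}y=\sum_{a,b}W_{ab}\,\frac1m\sum_{l=1}^m\mathbb E\,y_{\tau_a\beta_{abl}}. \tag{7}$$

Then $\|w\|_1=1$. Each label drawn has the distribution $\Pi$, whose atoms have mass at most $1/N$. So the edges at any one vertex have total absolute weight at most $1/N$.

**Step 3: Proof of (a).** The lower bound follows by pulling back an optimal matrix for $W$ along the type map.

For the upper bound, let $Z$ be a matrix on $V(H)$ in the relevant set $\mathcal C$, $\mathcal T$ or $\mathcal E$, with Gram vectors $v_u$. Put

$$\phi_b(\omega')=\frac1m\sum_lv_{(b,l,\omega')},\qquad \psi_a(\omega)=\mathbb E[v_{\tau_a}\mid\omega].$$

Given $\omega$, the $m$ unit vectors $v_{\beta_{abl}}$, $l\in[m]$, are independent. Their average has mean $(T_{ab}\phi_b)(\omega)$ and expected squared deviation at most $1/m\le\delta^2$. Together with (6), this gives

$$\Big|\frac1m\sum_l\mathbb E\,Z_{\tau_a\beta_{abl}}-\mathbb E\langle\psi_a(\omega),(T\phi_b)(\omega)\rangle\Big|\le2\delta .$$

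Now draw $\beta'_b=(b,l,\omega')$ with $l$ uniform and $\omega'\sim T(\omega,\cdot)$, conditionally independent of the $\tau_a$ given $\omega$. Then $\mathbb E\langle\psi_a,T\phi_b\rangle=\mathbb E\,Z_{\tau_a\beta'_b}$. Consequently, the value of $Z$ in (7) is at most

$$\mathbb E\sum_{a,b}W_{ab}Z_{\tau_a\beta'_b}+2\delta\le h(K(K_{k,k}),W)+2\delta .$$

The last step holds for every outcome, since it concerns a principal submatrix of $Z$.

**Step 4: A point in $P_1\cap\mathrm{ELL}(H)$.** Let $\xi\in\mathrm{ELL}(K_{k,k})$ be optimal for $W$, with value $h^*\le1$. Write $\xi=\sum_\Sigma\lambda_\Sigma\Sigma$ as a convex combination of sign matrices, and set

$$y=\sum_\Sigma\lambda_\Sigma L_\Sigma(Y)\in P_2 .$$

The pair $(\omega_\Sigma,\omega^{abl}_\Sigma)$ is one stationary step of $T_{\Sigma_{ab}}$. Lemma 2 therefore gives $\mathbb E\,|y_{\tau_a\beta_{abl}}-\xi_{ab}|\le\alpha$.

Call an active top vertex of type $a$ *bad* if $|y_e-\xi_{ab}|>\delta/d$ for one of its edges $e$ to a base vertex, where $b$ is the type of that base vertex. By Markov's inequality and a union bound, $\tau_a$ is bad with probability at most $d^2\alpha/\delta\le\delta$.

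Let $U$ be the set of bad vertices, let $\hat\xi$ be the pullback of $\xi$ along the type map, and put $z=\hat\xi^{\,U}$. Then $z\in\mathrm{ELL}(H)$ and $w^{\mathsf T}z\ge h^*-\delta$. The difference $z-y^U$ is supported on $E(G_{t,d})$ and has entries of absolute value at most $\delta/d$. By (5), it lies in $\delta\,\mathrm{CUT}(H)$.

By Lemma 3, there is a switching $\sigma$ with $\sigma y^U\in(1+\delta)P_1$. It follows that $\sigma z\in(1+2\delta)P_1$, and so

$$y^*:=\frac{\sigma z}{1+2\delta}\in P_1\cap\mathrm{ELL}(H).$$

We replace $w$ by $\sigma w$, which affects neither (a) nor the absolute weights. Now $w^{\mathsf T}y^*\ge h^*-3\delta$.

**Step 5: Proof of (b).** We descend from the root of $B$, keeping the branching equations satisfiable by a sign vector. If the ends of the current branching edge are joined by a path of earlier branching edges, we take the child with the implied value. Otherwise both children are satisfiable, and we take one with at most half of the leaves.

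The second case occurs at most $t^c$ times. Hence all branching edges on our path lie inside a set $D$ with $|D|\le2t^c$. Let $s\in\{\pm1\}^D$ satisfy their equations. The point $F_{D,s}(y^*)$ lies in $P\cap\mathrm{ELL}(H)$ and satisfies the equations of the leaf reached. Its value differs from $w^{\mathsf T}y^*$ by at most $2|D|/N$, which is at most $\delta$ for large $t$. Thus $h_B(P,w)\ge h^*-4\delta$. □

### 3.5 Consequences for the Attainable Bounds

For the cost vectors of Theorem 1, the McCormick relaxation has the value $h=\|w\|_1=1$, attained with all $x_i=1/2$. As is common in computational studies, we say that a bound $h$ *closes the fraction*

$$\frac{1-h}{1-h(\mathrm{CUT}(H),w)}$$

of the McCormick gap.

**Theorem 2.** *Let $\varepsilon>0$. For each of the statements (i) and (ii), there are $d\in\mathbb N$ and $c>0$ such that the following holds for all large $t$, where $n=|V(G_{t,d})|$ and $H\in\{G_{t,d},\nabla G_{t,d}\}$. For every linear relaxation $P$ for $H$ of size at most $2^{n^c}$, there is a vector $w$ supported on $E(G_{t,d})$ with $\|w\|_1=1$ such that, for all branching trees $B$ with at most $2^{n^c}$ leaves:*

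*(i) $h(\mathrm{TRI}(H),w)$ closes at least the fraction $1-\varepsilon$ of the McCormick gap, and $h_B(P,w)$ closes at most the fraction $\varepsilon$;*

*(ii) $h_B(P,w)\ge(\frac32-\varepsilon)\,h(\mathrm{TRI}(H),w)$, where $h(\mathrm{TRI}(H),w)>0$.*

*The constant $3/2$ cannot be increased for any graph, relaxation or tree.*

*Proof.* Since $n\le t^{d+2}$ for large $t$, it suffices to apply Theorem 1 and divide its exponent by $d+2$.

For (i), let $W$ be supported on a cycle of length $2k$ in $K_{k,k}$, with entries $\pm1/2k$ of which exactly one is negative. The odd-cycle inequality and the all-ones vector show that $\mathrm{CUT}$ and $\mathrm{TRI}$ both have the value $1-1/k$.

Next, place the vertices in cyclic order at the angles $j\pi/2k$, $0\le j<2k$, so that the negative edge joins the last and the first vertex. This shows that $\mathrm{ELL}$ has value at least $\cos(\pi/2k)\ge1-2/k^2$.

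Apply Theorem 1 with accuracy $1/k^2$. The McCormick gap of $w$ lies between $(k-1)/k^2$ and $1/k$. Moreover,

$$1-h(\mathrm{TRI}(H),w)\ge\frac{k-1}{k^2},\qquad 1-h_B(P,w)\le\frac3{k^2}.$$

The fractions closed are thus at least $1-1/k$ and at most $3/(k-1)$, respectively. It remains to choose $k$ large.

For (ii), normalize the matrix from Lemma 1 and apply Theorem 1 with sufficiently small accuracy. The last claim follows from $h_B(P,w)\le h(\mathrm{ELL}(H),w)$ and Lemma 1. □

By Theorem 1, the bound on these instances is barely better than the SDP bound, which the QCR method reaches with a single diagonal convexification. The size restrictions are also of the right form. For $H=\nabla G_{t,d}$, branching on all base variables leaves a linear objective, so $2^{dt}$ leaves solve every instance.

## 4 The Special Case of Odd-Cycle Inequalities

We now fix $P=\mathrm{MET}(H)$ and do not branch. Call $H$ *completable* if

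$$\mathrm{ELL}(H)\cap\mathrm{MET}(H)=\mathrm{TRI}(H).$$

This means that the sparse and the dense bounds agree for all costs. It also means that every partial matrix with a positive semidefinite completion and a completion satisfying (1) has one completion with both properties.

### 4.1 Three Obstructions

An *induced minor* is obtained by deleting vertices and contracting edges.

**Lemma 4.** *Induced minors of completable graphs are completable.*

*Proof.* Let $H'$ be an induced minor of $H$, and let $\varphi$ map each retained vertex of $H$ to its image in $H'$. Take $y\in\mathrm{ELL}(H')\cap\mathrm{MET}(H')$. The pullbacks of its two completions agree on $E(H)$, so this common vector has a completion $Z\in\mathcal T$. Each set $\varphi^{-1}(u)$ is connected by edges on which $Z$ equals $1$. Its vertices therefore share one Gram vector. Choosing one vertex from each set gives a completion of $y$ in $\mathcal T$. □

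**Lemma 5.** *The following graphs on six vertices are not completable:*

*(A) a clique $C=\{1,2,3,4\}$ together with two adjacent vertices $u,v$, such that every vertex of $C$ is adjacent to $u$ or $v$, but neither $u$ nor $v$ is adjacent to all of $C$;*

*(B) $K_6$ with one edge removed;*

*(C) $K_5$ together with a vertex of degree three.*

*Proof.* Let $p_1,\dots,p_5\in\mathbb R^4$ be unit vectors with pairwise inner products $-1/4$, so that they sum to zero. The unit vector $e$ in direction $p_2-p_1$ is orthogonal to $p_3,p_4,p_5$ and satisfies $\langle e,p_2\rangle=-\langle e,p_1\rangle=\chi$, where $\chi=\sqrt{5/8}$. For a small $\theta>0$, let

$$p^\pm=p_5\cos\theta\pm e\sin\theta .$$

In each case, we define $y\in\mathrm{ELL}(H)$ by assigning unit vectors, with $p_i$ assigned to the vertex $i$. We check that $y\in\mathrm{MET}(H)$ and derive a contradiction from a completion $Z\in\mathcal T$. Note that a triple satisfies (1) if the absolute values of its three entries sum to at most one.

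*Case (A).* We may assume that $1$ is adjacent to $u$ but not to $v$, and that $2$ is adjacent to $v$ but not to $u$. Assign $p^+$ to $u$ and $p^-$ to $v$. Then $y_{uv}=\cos2\theta$, and all other entries have absolute value at most $1/3$.

We can fill in the missing entries so that $Y_{ui}=Y_{vi}$ for all $i\in C$. The resulting matrix satisfies (1), so $y\in\mathrm{MET}(H)$.

For $Z$, inequality (1) gives $|Z_{ui}-Z_{vi}|\le1-\cos2\theta$. Since $y_{u1}=y_{v2}=-\frac14\cos\theta-\chi\sin\theta$, we get

$$\sum_{i\in C}Z_{ui}\le-\cos\theta-2\chi\sin\theta+3(1-\cos2\theta)<-1$$

for small $\theta$. This is impossible, because the Gram vectors of $C$ sum to a unit vector.

*Case (B).* Let $uv$ be the missing edge and $1,\dots,4$ the other vertices. Assign $p_5$ to $u$ and $p^+$ to $v$. All specified entries have absolute value at most $1/3$, so $Y_{uv}=0$ gives a completion in $\mathcal M$.

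As $p_1,\dots,p_4$ span $\mathbb R^4$, the Gram vectors of $u$ and $v$ in any positive semidefinite completion lie in the span of the other four. Hence $Z_{uv}=\cos\theta$. But then

$$Z_{u1}-Z_{v1}=\chi\sin\theta-\tfrac14(1-\cos\theta)>1-Z_{uv}$$

for small $\theta$, which violates (1).

*Case (C).* Let $v$ be adjacent to $1,2,3$. The vector $\frac34(p_1+p_2+p_3)$ has squared length $27/32$. We extend it orthogonally to a unit vector and assign this to $v$, so that $y_{v1}=y_{v2}=y_{v3}=3/8$. Setting $Y_{v4}=Y_{v5}=0$ gives a completion in $\mathcal M$.

The five Gram vectors of the clique sum to zero, so $Z_{v4}+Z_{v5}=-9/8$. This violates $|Z_{v4}+Z_{v5}|\le1+Z_{45}=3/4$. □

### 4.2 The Characterization

We say that $H$ is *glued* from two proper induced subgraphs $H_1,H_2$ if $H=H_1\cup H_2$ and their common vertices form a clique of size at most two, possibly empty.

**Theorem 3.** *For a graph $H$, the following are equivalent.*

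1. *$H$ is completable.*
2. *$H$ has no induced minor of type (A), (B) or (C).*
3. *$H$ can be built by repeated gluing from complete graphs and graphs without a $K_5$ minor.*

*Proof.* Lemmas 4 and 5 show that 1 implies 2.

*2 implies 3.* By induction, we may assume that $H$ has no separating clique of size at most two. Suppose that $H$ is not complete and has a $K_5$ minor. We find a forbidden induced minor.

First assume that $H$ has no $K_5$ subgraph. Delete the vertices outside a model of the minor, and contract edges inside its branch sets one at a time. Consider the first contraction, say of $uv$, that creates a $K_5$ subgraph. Before this contraction, $u$, $v$ and the other four vertices of that subgraph induce a graph of type (A).

Otherwise, let $K$ be a maximal clique with $|K|\ge5$. Every component of $H-K$ has at least three neighbors in $K$, and there is such a component. Let $S$ be an inclusion-minimal connected vertex set in $H-K$ with at least three neighbors in $K$.

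If $|S|=1$, then $S$ has a non-neighbor in $K$ because $K$ is maximal. If $|S|>1$, choose $v\in S$ such that $S-v$ is connected. By minimality, both $v$ and $S-v$ have at most two neighbors in $K$, so again $S$ has a non-neighbor in $K$. Contract $S$ and retain five vertices of $K$, among them three neighbors and one non-neighbor of $S$. The result is of type (B) or (C).

*3 implies 1.* Complete graphs are completable by definition. Graphs without a $K_5$ minor are completable because $\mathrm{MET}(H)=\mathrm{CUT}(H)$. So let $H$ be glued from completable graphs $H_1,H_2$ along a clique $S$, and let $y\in\mathrm{ELL}(H)\cap\mathrm{MET}(H)$.

Complete the two restrictions of $y$ in $\mathcal T$. Choose Gram vectors $v_u$ for both completions that coincide on $S$. Place their components orthogonal to $L=\operatorname{span}\{v_s:s\in S\}$ in two mutually orthogonal spaces, one for each side. The Gram matrix $Z$ of all vectors is then a positive semidefinite completion of $y$.

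We claim that the projection $\bar v_i$ of any $v_i$ onto $L$ lies in $\operatorname{conv}(\{0\}\cup\{\pm v_s:s\in S\})$. This is clear for $|S|\le1$. For $S=\{a,b\}$, the vectors $v_a+v_b$ and $v_a-v_b$ are orthogonal, so

$$\bar v_i=\lambda_+\frac{v_a+v_b}2+\lambda_-\frac{v_a-v_b}2,\qquad \lambda_\pm=\frac{Z_{ia}\pm Z_{ib}}{1\pm Z_{ab}},$$

where we take $\lambda_\pm=0$ if the denominator vanishes. By (1), $|\lambda_\pm|\le1$. The absolute values of the coefficients of $v_a$ and $v_b$ sum to $\max\{|\lambda_+|,|\lambda_-|\}$, which proves the claim.

It remains to check (1) for two vertices $u,u'$ of one side and a vertex $i$ outside that side. Here $Z_{iu}\pm Z_{iu'}=\langle\bar v_i,v_u\pm v_{u'}\rangle$. The required inequalities hold with any $\pm v_s$, $s\in S$, or $0$ in place of $\bar v_i$. By the claim and convexity, they hold for $\bar v_i$. □

Theorem 3 with $H=G$ settles the case of Maximum Cut. With linear costs, it takes a simpler form. Recall that a graph is *series-parallel* if it has no $K_4$ minor.

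**Corollary 1.** *The odd-cycle relaxation with all sparse gradient inequalities attains $g^*_{\rm SDP+Lin+Tr}$ for every QUBO instance on $G$ if and only if every block of $G$ is complete or series-parallel.*

*Proof.* By Proposition 1, the first property says that $\nabla G$ is completable. This graph is built by gluing from its induced subgraphs $\nabla G'$, where $G'$ runs over the blocks of $G$. None of these has a separating clique of size at most two. By Lemma 4 and Theorem 3, $\nabla G$ is therefore completable exactly if each $\nabla G'$ is complete or has no $K_5$ minor. Finally, $\nabla G'$ has a $K_5$ minor if and only if $G'$ has a $K_4$ minor. □

### 4.3 Enlarging the Support

For the SDP alone, a chordal extension of the graph suffices to express the semidefinite constraint through cliques. The graph $K_{k,n}$ has such an extension with only $\binom k2$ new edges. With triangle inequalities, far more new edges are needed even for an approximation.

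**Proposition 2.** *For every $\varepsilon>0$ there is $k$ with the following property. Let $H$ arise from $K_{k,n}$ by adding edges, of which at most $n^2/2k-n/2$ lie inside the side of size $n$. Then some $w\ne0$ supported on $K_{k,n}$ satisfies*

$$h(\mathrm{ELL}(H)\cap\mathrm{MET}(H),w)\ge(1-\varepsilon)\,\frac{3}{2\sqrt2}\;h(\mathrm{TRI}(H),w).$$

*Proof.* Take $k$, $u_a$ and $W$ from Lemma 1. By Turán's theorem, the side of size $n$ contains an independent set $I$ of size $k$. Place the costs $W$ between the other side $J$ and $I$. Then $h(\mathrm{TRI}(H),w)\le2/3$.

Let $H'$ be the graph on $I\cup J$ with all edges except those inside $I$. Assign the vectors $u_a/\sqrt2$ to $J$ and the vectors $u_b$ to $I$, and let $y$ consist of their inner products on $E(H')$. Raising the diagonal of the Gram matrix to one shows that $y\in\mathrm{ELL}(H')$.

A triangle of $H'$ contains at most one vertex of $I$, so the squared lengths of its three vectors sum to at most $2$. Every signed sum of these vectors has nonnegative squared length, which gives (1). As $H'$ is chordal, it follows that $y\in\mathrm{MET}(H')$.

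Extending $y$ by zeros gives a point of $\mathrm{ELL}(H)\cap\mathrm{MET}(H)$ with value at least $(1-\varepsilon)/\sqrt2$. □

## 5 Conclusion

The triangle inequalities and the semidefinite constraint can each be projected onto the sparse variables without loss. Much of their joint strength, however, comes from the requirement that both hold for the same values of the absent products. We have shown that, in the worst case, this strength is not recovered by sparse curvature information together with a cost-independent linear relaxation and a branching tree of size $2^{n^c}$. For the odd-cycle relaxation of QUBO, it is always recovered precisely when each block is complete or series-parallel.

The bounds of Section 3 are asymptotic worst-case results. They use signed weights, the exponent $c$ is very small, and the graphs have bounded average degree but unbounded maximum degree. They do not cover semidefinite cuts on additional product variables, and Proposition 2 covers only variables chosen independently of the costs. Selecting such variables for the given costs, as in Helmberg's heuristic [11], therefore remains a natural way to strengthen sparse hybrid methods.
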